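# Approximation Thresholds for Workload-Driven K-Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

LeFevre, DeWitt and Ramakrishnan asked for an algorithm that k-anonymizes a table so as to minimize the error on an anticipated query workload. We determine how well this can be done for weighted range-count queries over $n$ tuples and $d\ge2$ integer attributes, when classes are published as bounding boxes that may overlap.

Our main result concerns *uncertainty*, the weighted gap between the upper and lower bounds that the published boxes give for each count. We give a randomized polynomial-time algorithm whose expected uncertainty is $O(d^2)$ times the sum of the optimum and $k(n/k)^{1-1/(d-1)}\log^4(2n/k)$. For all fixed $d\ge2$ and $k\ge3$, the exponent $1-1/(d-1)$ cannot be lowered unless NP = RP, whatever multiplicative factor is allowed.

For the absolute error of the usual uniform estimate, we show under the same assumptions that the best exponent is $1-1/d$. Median partitioning attains this without looking at the workload.

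## 1. Introduction

A table is k-anonymous when each published combination of identifying attributes is shared by at least $k$ records [14, 15]. The Mondrian algorithm of LeFevre, DeWitt and Ramakrishnan [9] achieves this by grouping records into boxes. Its guarantees concern the sizes of the groups, but an analyst cares about the answers to queries, and groups of ideal size can give very poor answers. The authors of [9] therefore proposed minimizing the weighted error over a query workload, and singled this out as a leading problem for future work.

Several heuristics have followed [7, 10, 13]. To our knowledge, none comes with a guarantee against the best anonymization for general range workloads. The obstacle is that a workload does not define a distance between records. Take the single query "Age = 26 and Zipcode = 53711". The record (25, 53710) can share a box with (27, 53710) at no cost, and the latter can share a box with (27, 53712) at no cost. Yet any box holding the first and the last record overlaps the query. Known approximation algorithms for k-anonymity depend on merging overlapping groups cheaply, which fails here.

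We show that this failure is confined to a part of the space that behaves as if it had $d-1$ dimensions, and that the resulting loss is unavoidable. Write $B=n/k$.

- **Algorithm.** For every table and range-count workload, we can achieve expected uncertainty $O(d^2)\,(\mathrm{OPT}+kB^{1-1/(d-1)}\log^4 2B)$ in expected polynomial time (Theorem 3). With two attributes, this is a constant-factor approximation up to an additive $O(k\log^4 2B)$.
- **Matching hardness.** For fixed $d\ge2$ and $k\ge3$, it is NP-hard to tell whether the optimal uncertainty is zero or at least $n^{1-1/(d-1)-\varepsilon}$ (Theorem 1).
- **Point estimates.** For fixed $d\ge2$ and $k\ge3$, it is NP-hard to tell whether the optimal estimation error is almost zero or at least $n^{1-1/d-\varepsilon}$ (Theorem 2). Median partitioning already has the best exponent for this metric.

### 1.1. Basic Definitions

**Table** A table $T$ is a multiset of $n$ tuples in $\mathbb Z^d$, with one coordinate per quasi-identifier attribute. Throughout, $d\ge2$, $2\le k\le n$, and
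$$B=n/k,\qquad L=\lceil\log_2 2B\rceil,\qquad \alpha=1/(d-1).$$

**Box** A box $R$ is a product of integer intervals $R_1,\dots,R_d$. We write $|R|$ for its number of lattice points, and $[S]$ for the smallest box containing a set $S$.

**K-Anonymization** A k-anonymization $V$ partitions $T$ into classes of at least $k$ tuples, and publishes each tuple of a class $E$ as $[E]$. This is the relaxed multidimensional model of [9] with range statistics. It is *strict* if the boxes are pairwise disjoint.

**Workload** A query $q$ is a box, possibly unbounded, and its answer is $|T\cap q|$. A workload is a finite list of queries with positive rational weights $\omega_q$ summing to 1.

### 1.2. Workload-Based Quality Metrics

A box *straddles* $q$ if it meets $q$ but is not contained in $q$. Let $c(R)$ be the total weight of the queries that $R$ straddles.

The classes whose boxes lie inside $q$ give a lower bound on its answer, and those whose boxes meet $q$ give an upper bound. The weighted gap between these bounds is the **uncertainty**
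$$U(V)=\sum_{E\in V}|E|\,c([E]).$$

Alternatively, an analyst can spread each class uniformly over its box, as in the experiments of [9]. This gives the **estimation error**
$$\mathrm{Err}(V)=\sum_q\omega_q\left|\,\sum_{E\in V}|E|\,\frac{|[E]\cap q|}{|[E]|}-|T\cap q|\,\right|.$$

Only straddling classes cause error, so $\mathrm{Err}(V)\le U(V)$. We write $U^*$ and $\mathrm{Err}^*$ for the minima over all k-anonymizations. The classical analysis of kd-trees [8] gives a baseline for both.

**Proposition 1** *Relaxed median partitioning, cycling through the attributes, gives $U(V)\le 8dkB^{1-1/d}$ for every workload.*

**Proof** Halve the table recursively to depth $h=\lfloor\log_2B\rfloor$, dividing ties so that the halves differ in size by at most one. Each class has between $k$ and $2k$ tuples.

Fix a plane $x_i=t$ with $t$ a half-integer. After a split on attribute $i$, at most one half has tuples on both sides of this plane. So at most $2^{h-\lfloor h/d\rfloor}\le2B^{1-1/d}$ classes do. A class straddling $q$ has tuples on both sides of one of the at most $2d$ planes bounding $q$. □

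### 1.3. Paper Overview

Section 2 proves the two hardness results. Section 3 introduces a random partitioning that follows query boundaries, and Section 4 uses it in the main algorithm. Section 5 treats strict anonymizations. Related work and open problems are in Sections 6 and 7.

## 2. Hardness Results

Both reductions start from the following problem. Problems of this kind are known to be hard [5]. We include a proof for the version that we need.

**Star Partition** Given a simple bipartite graph $G$, can its edges be partitioned into stars with at least $k$ edges each?

**Lemma 1** *Star Partition is NP-hard for every fixed $k\ge3$.*

**Proof** Start with a 3-SAT formula. For a variable with $s$ occurrences, introduce variables $a_j,b_j$ for $j\in\mathbb Z_s$, with clauses $(a_j\vee b_j)$ and $(\neg b_j\vee\neg a_{j+1})$. These clauses hold exactly when all $a_j$ are equal and $b_j=\neg a_j$. Replace occurrence $j$ by $a_j$ if it is positive and by $b_j$ if it is negative. Now each clause is all positive or all negative, and each literal occurs at most twice.

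Create a vertex for each literal, and join complementary literals. Create a vertex for each clause, joined to its literals and to $k-1$ new leaves. Raise the degree of each literal to exactly $k$ by joining it to new *sink* vertices, each with $k$ new leaves. The graph is bipartite, with positive literals and negative clauses on one side.

A star partition amounts to giving each edge to one of its endpoints so that every vertex receives either no edges or at least $k$. In such an assignment, a literal receives all of its edges or none. Exactly one literal of each complementary pair receives none, and we call it true. Leaves receive nothing, so a clause receives its $k-1$ leaf edges and needs one more, which must come from a true literal. Thus the formula is satisfied.

Conversely, given a satisfying assignment, let the false literals take all of their edges, and give the remaining edges to the clauses and sinks. □

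### 2.1. Uncertainty

**Theorem 1** *Fix $d\ge2$, $k\ge3$ and $\varepsilon>0$. It is NP-hard to distinguish $U^*=0$ from $U^*\ge n^{1-1/(d-1)-\varepsilon}$, even when the queries have equal weights and at most two equality predicates each.*

**Proof** Let $G$ have $e$ edges, with the vertices on each side numbered from $\{1,\dots,g\}$. For each $(s,y_3,\dots,y_d)\in\{0,\dots,r-1\}^{d-1}$, create a *block* containing the tuple
$$(2gs+2a,\ 2b,\ 2y_3,\ \dots,\ 2y_d)$$
for every edge $(a,b)$. Thus $n=er^{d-1}$. There are three kinds of queries, at most $(g^2+d)r$ in total:

1. $x_1=2gs+1$, for $0\le s<r$;
2. $x_i=2y+1$, for $i\ge3$ and $0\le y<r$;
3. $x_1=2a+1\wedge x_2=2b+1$, for $0\le a<gr$ and $0\le b<g$.

No tuple satisfies any query. A class that meets two blocks straddles a query of the first or second kind. A class within one block straddles no query if it is a star, and straddles one of the third kind otherwise.

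If $G$ has a star partition, then $U^*=0$. If not, every block contains a tuple whose class straddles a query, so
$$U^*\ge\frac{r^{d-2}}{g^2+d}\ge\frac{n^{1-1/(d-1)}}{e(g^2+d)}.$$
Take $r=\lceil(e(g^2+d))^{1/\varepsilon}\rceil$, which is polynomial in the size of $G$, and note that $n\ge r$. □

### 2.2. Estimation Error

Estimation errors can cancel. We use this to place copies of $G$ along all $d$ axes. Extra tuples offset the error of a star partition, but are too few to offset the error of anything else.

**Theorem 2** *Fix $d\ge2$, $k\ge3$, $\varepsilon>0$ and an integer $C\ge1$. It is NP-hard to distinguish $\mathrm{Err}^*\le n^{-C}$ from $\mathrm{Err}^*\ge n^{1-1/d-\varepsilon}$, even when the queries have equal weights and constrain one attribute each.*

**Proof** Let $G$ have $e\ge k$ edges. Let $G'$ be the disjoint union of $G$, a copy of $G$ with its sides exchanged, and one isolated vertex on each side. Number each side $0,\dots,g-1$, with 0 isolated. Then $G'$ has a star partition exactly when $G$ does. In that case it has one with $e$ edges in stars centered on the left and $e$ in stars centered on the right.

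*The table.* Let $r$ be a multiple of $g$, and put
$$n=3er^d,\quad M=60n^{C+1},\quad \Lambda=M^2,\quad \Delta=4g\Lambda,\quad \delta=15/M.$$
There is a block for each $y\in\{0,\dots,r-1\}^d$. In this block, the *site* of a pair $(a,b)$ is
$$\Delta y+\Lambda\cdot\big((a+y_2)\bmod g,\ (b+y_1)\bmod g,\ 0,\dots,0\big).$$
Put one *edge tuple* at the site of each edge of $G'$. The site of $(0,0)$ gets $e$ *ballast tuples*, each displaced from it by $\pm(M+1,M+1,0,\dots,0)$, with both signs used.

*The workload.* There are $(2g+d)r$ queries, indexed by $0\le j<r$ and $0\le a<g$:

- *bands* $|x_i-(\Delta j+\Lambda a)|\le M$, for $i=1,2$;
- *gaps* $\Delta j+g\Lambda\le x_i<\Delta j+3g\Lambda$, for $i=1,\dots,d$.

An edge tuple lies in two bands, a ballast tuple lies in none, and the gaps are empty.

For $i\in\{1,2\}$, call a class *narrow in $i$* if the sites of its tuples agree in coordinate $i$. If $E$ is not narrow in $i$, then $[E]_i$ has $\ell\ge\Lambda/2$ points. It meets at most $\ell/\Lambda+2\le5\ell/\Lambda$ bands, each with at most $3M$ points. So bands cover at most a $\delta$ fraction of $[E]_i$.

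*Suppose $G$ has a star partition.* In each block, take as classes the stars of the balanced partition of $G'$, and the ballast. Every gap has estimate zero.

Consider a band on $x_1$, and let $s=r^{d-1}/g$. Because of the cyclic shifts, each left vertex is placed at this band in exactly $s$ blocks. The true count is therefore $2es$. The estimate has three parts:

- stars centered on the left contribute exactly $es$;
- ballast contributes $es(2M+1)/(2M+3)$, which lies between $(1-\delta)es$ and $es$;
- stars centered on the right contribute at most $\delta$ per tuple.

The error is at most $\delta n$. Bands on $x_2$ are symmetric, so $\mathrm{Err}^*\le\delta n\le n^{-C}$.

*Suppose $G$ has no star partition.* Take any k-anonymization, and let $Z$ be the number of tuples in classes that meet more than one block. In some coordinate, such a class spans block indices $j<j'$. Its interval there has at most $\frac32(j'-j)\Delta$ points and contains $j'-j$ gaps of $\Delta/2$ points each. The errors on gaps therefore sum to at least $Z/3$.

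Let the *score* of a tuple be the number of coordinates $i\in\{1,2\}$ in which its class is narrow. The band estimates sum to at most the total score plus $2\delta n$. Give each edge tuple a *quota* of 1 and each ballast tuple a quota of 2. The quotas sum to $4er^d$, as do the true band counts.

An edge tuple is alone at its site, so it can exceed its quota only if its class meets several blocks, and then by only 1. Ballast tuples cannot exceed their quota.

At least $r^d-Z$ blocks are unions of classes. In each of them, some tuple falls short of its quota. Otherwise the ballast would be grouped only with ballast, and the edges would be partitioned into stars. Hence the errors on bands sum to at least $r^d-2Z-2\delta n$.

Adding one sixth of this bound to the bound for gaps, all errors together sum to at least $(r^d-2\delta n)/6\ge r^d/12$. Thus
$$\mathrm{Err}^*\ge\frac{r^{d-1}}{12(2g+d)}\ge\frac{n^{1-1/d}}{36e(2g+d)}.$$
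Take $r$ to be the least multiple of $g$ with $r^\varepsilon\ge36e(2g+d)$. □

Both metrics can be evaluated in polynomial time. So for fixed $d\ge2$ and $k\ge3$, Markov's inequality gives the following consequences. Unless NP = RP, no randomized polynomial-time algorithm guarantees $\mathbb E\,U(V)\le\beta U^*+O(n^{1-1/(d-1)-\varepsilon})$ for any factor $\beta$. Nor does any guarantee $\mathbb E\,\mathrm{Err}(V)\le n^C\,\mathrm{Err}^*+O(n^{1-1/d-\varepsilon})$.

Proposition 1 matches the second bound. We now match the first.

## 3. Partitioning Along Query Boundaries

### 3.1. Facets and Walks

A plane *separates* a set if the set has points on both sides of it.

**Facet** Each finite endpoint of an interval $q_i$ defines a facet of $q$ in direction $i$, with weight $\omega_q/2$. Its plane is $x_i=t$, where $t$ is the half-integer just outside that endpoint. The facet *crosses* a box $R$ if $R$ meets $q$ and the plane separates $R$. It then crosses every box containing $R$.

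Let $\mu_i(R)$ be the total weight of the facets in direction $i$ that cross $R$, and call $\|R\|=\max_i\mu_i(R)$ the *norm* of $R$. A box straddles $q$ exactly when some facet of $q$ crosses it, so
$$\|R\|\le c(R)\le\min\{1,\ 2d\,\|R\|\}.\tag{1}$$

**Full and Partial Facets** A facet of $q$ in direction $i$ that crosses $R$ is *full* in $R$ if $R_j\subseteq q_j$ for every $j\ne i$. Otherwise it is *partial*, and then a facet of $q$ in some direction $j\neq i$ also crosses $R$.

**Walk** A walk is a sequence of lattice points joined by unit steps. A facet crosses a walk if it crosses one of its steps, viewed as a two-point box. The *weight* of a walk is the maximum over $i$ of the total weight of the facets in direction $i$ that cross it.

Weight is subadditive under concatenation, and a walk inside $R$ has weight at most $\|R\|$. A walk can go around a partial facet, but not around a full one:

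> (∗) If a facet is full in $R$ and its plane separates a walk inside $R$, then the facet crosses the walk.

Indeed, a step through the plane has one endpoint in $q$.

### 3.2. A Random Partitioning Tree

Figure 1 defines a random tree of boxes. We always use $w\ge2^{-L}$, and we identify each node with its box.

```
Tree(R, w)
  if ‖R‖ ≤ w, return the leaf R
  choose a direction i with μ_i(R) = ‖R‖
  sort the facets in direction i that cross R by position
  lay them end to end on [0, ‖R‖], with lengths equal to their weights
  draw θ uniformly from [1/3, 2/3]
  select the facet covering θ‖R‖, and cut R along its plane
  recurse on both parts
```
**Figure 1. Partitioning at random query boundaries**

A set of facets of total weight $\lambda$ contains the selected one with probability at most $3\lambda/\|R\|$. The lower child has $\mu_i\le\theta\|R\|$, and the upper child has $\mu_i\le(1-\theta)\|R\|$.

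Consequently, along a branch, each node cut in direction $i$ has at most $2/3$ of the norm of the previous node cut in that direction. A branch therefore has at most $2d$ internal nodes with norm in any range $(s,2s]$, and at most $2dL$ in all. An algorithm needs only the branches that contain tuples, and these can be generated in expected polynomial time.

A node is *partial* if the facet it selects is partial in it. A node $u$ *touches* a partial node $v$ if $u$ is a proper descendant of $v$ and contains a lattice point adjacent to the cutting plane of $v$.

**Lemma 2** *(a) Follow the branch containing a fixed point. Suppose that at each node of norm greater than $s$, before $\theta$ is drawn, facets of total weight at most $\lambda$ in the cutting direction are declared forbidden. Then a forbidden facet is selected with probability at most $9d\lambda/s$.*

*(b) Suppose a walk inside the root starts in a node $u$ and leaves it. Then either a proper ancestor of $u$ selected a facet that crosses the walk, or $u$ touches a partial node.*

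**Proof** (a) The conditional probability at a node $v$ is at most $3\lambda/\|v\|$. For each direction, the geometric decrease of norms bounds the sum of $1/\|v\|$ by $3/s$.

(b) Take the first step that leaves $u$, and let $v$ be the deepest ancestor of $u$ containing both of its ends. The cutting plane of $v$ separates this step. If the selected facet is full in $v$, it crosses the walk by (∗). Otherwise $u$ touches $v$. □

### 3.3. Bounds on the Number of Regions

An *antichain* is a set of nodes none of which is an ancestor of another.

**Lemma 3** *Let $\|v\|>s$, and let $\mathcal A$ be an antichain in the subtree of $v$ such that all proper ancestors of its members have norm greater than $s$. Let $J$ be a set of directions such that the lowest common ancestor of two members is never cut in a direction of $J$. Then*
$$|\mathcal A|\le(3\|v\|/s)^{d-|J|}.$$

**Proof** Assign numbers $\ell_1,\dots,\ell_d$ to each node of the subtree, all equal to $\|v\|$ at $v$. At a cut in direction $i$, the children receive $\theta\ell_i$ and $(1-\theta)\ell_i$, and inherit the other numbers. By induction, $\ell_i\ge\mu_i$ at every node. A cut at a node of norm greater than $s$ therefore leaves $\ell_i>s/3$. So all the numbers at members of $\mathcal A$ exceed $s/3$.

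Let $\pi=\prod_{i\notin J}\ell_i$. At a cut outside $J$, the values of $\pi$ at the children sum to its value at the parent. At a cut in $J$, the value is unchanged, and at most one child has members of $\mathcal A$ in its subtree. Hence
$$|\mathcal A|\,(s/3)^{d-|J|}\le\sum_{u\in\mathcal A}\pi(u)\le\pi(v)=\|v\|^{d-|J|}.\qquad\square$$

Taking $J=\{i\}$ gives a consequence that we use twice:

> (∗∗) Consider an antichain all of whose proper ancestors have norm greater than $s$, and a node $v$ with $\|v\|>s$. A lattice hyperplane $x_i=a$ meets at most $(3\|v\|/s)^{d-1}$ of its members below $v$. If $v$ is partial, at most twice that many touch $v$.

This suggests measuring the partial cuts of a tree by their *area*,
$$A=\sum_{v\text{ partial}}\|v\|^{d-1}.$$
The next lemma is the key estimate. Although there may be very many partial cuts, their expected area exceeds that of a single cut at the root by only a logarithmic factor, for fixed $d$. Put $K=6^dd^3L$.

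**Lemma 4** *For every workload, the area of* Tree$(R,w)$ *satisfies $\mathbb E A\le K\|R\|^{d-1}$.*

**Proof** Let $\nu(v)$ be the total weight of the facets that are partial in $v$. Given its box, an internal node $v$ is partial with probability at most $3\nu(v)/\|v\|$. So
$$\mathbb EA\le3\,\mathbb E\sum_{v\text{ internal}}\nu(v)\,\|v\|^{d-2}.$$

Fix two facets of one query in different directions $i$ and $j$. Fix also $s\in\{2^{-1},\dots,2^{-L}\}$ with $s<\|R\|$. Consider the internal nodes that have norm in $(s,2s]$ and are crossed by both facets. A branch contains at most $2d$ of them, so they can be divided into $2d$ antichains.

After a cut in direction $i$, the plane of the first facet separates at most one child. The same holds for direction $j$ and the second facet. Lemma 3 therefore applies to each antichain with $J=\{i,j\}$. The sum of $\|v\|^{d-2}$ over these nodes is at most
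$$2d\,(3\|R\|/s)^{d-2}(2s)^{d-2}=2d\,(6\|R\|)^{d-2}.$$

The facets crossing $R$ have total weight at most $d\|R\|$. For each of them there are at most $2d$ choices of the second facet and $L$ choices of $s$. Thus $\mathbb EA\le12d^3L\,6^{d-2}\|R\|^{d-1}\le K\|R\|^{d-1}$. □

It follows that tuples which can reach a hyperplane cheaply can be grouped as though they were $(d-1)$-dimensional, however far from the hyperplane they lie. Put
$$N(R,w)=3K\,(3\|R\|/w)^{d-1}.$$

**Lemma 5** *Let $\|R\|>w\ge 2^{-L}$, and let $H$ be a lattice hyperplane $x_i=a$. Let $S$ consist of at least $4kN(R,w)$ tuples, each joined to $H$ by a walk inside $R$ of weight at most $w/(18d)$. In each leaf of* Tree$(R,w)$*, form as many disjoint groups of $k$ tuples of $S$ as possible. Then the expected number of grouped tuples is at least $|S|/4$.*

**Proof** Mark a leaf if it meets $H$ or touches a partial node. By (∗∗), at most $(3/w)^{d-1}(\|R\|^{d-1}+2A)$ leaves are marked. By Lemma 4, the expected number is at most $N(R,w)$.

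For $p\in S$, forbid the facets that cross its walk. By Lemma 2(a), with probability at least $1/2$ none of them is selected on the branch of $p$. In that case the leaf of $p$ is marked: either the walk stays in the leaf and reaches $H$, or Lemma 2(b) applies.

Each marked leaf has fewer than $k$ ungrouped tuples. The expected number grouped is therefore at least $|S|/2-kN(R,w)\ge|S|/4$. □

## 4. A Workload-Driven Algorithm

We use the constant-factor algorithm of Aggarwal et al. for $r$-cellular clustering [2]. Setting its facility costs to zero, and passing from radii to diameters at a loss of a factor of two, gives the following statement.

**Metric Clustering [2]** There are an absolute constant $\gamma$ and a polynomial-time algorithm that, given $k$ and a metric space with at least $k$ points, partitions the space into sets $F$ of size at least $k$ with $\sum_F|F|\operatorname{diam}(F)$ at most $\gamma$ times the minimum over such partitions.

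Our algorithm first clusters in a metric that may greatly underestimate the true cost. It then dissolves the clusters for which the estimate was badly wrong, and regroups their tuples using Lemma 5.

**Step 1 (Cluster).** Join each pair of tuples $p,p'$ by an edge of length $\|[\{p,p'\}]\|+2^{-L}$. Run metric clustering on the resulting shortest-path metric, and call the clusters *seeds*.

For a seed $F$ of diameter $\rho_F$, let $\tau_F$ be the least power of two that is at least $36d\rho_F$. Note that $\tau_F>\rho_F\ge2^{-L}$. The seed is *loose* if $\|[F]\|>\tau_F$.

Fix $z\in F$ and a shortest path from $z$ to each tuple of $F$. Replace each edge of these paths by a walk inside the bounding box of its ends, and let $\Gamma_F$ be the union of the walks. Any two points of $\Gamma_F$ are joined within $\Gamma_F$ by a walk of weight at most
$$2\rho_F\le\tau_F/(18d).\tag{2}$$
The algorithm needs only $[\Gamma_F]$, which is the bounding box of the tuples on the paths.

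**Step 2 (Assign).** Draw $L$ independent copies of Tree$([T],2^{-L})$. For each loose seed $F$, find the deepest node containing $\Gamma_F$ in each copy. If any of these nodes is partial, assign $F$ to one such node. Output every unassigned seed, loose or not, as a class.

**Step 3 (Regroup).** For each node $v$ that received a seed, let $S_v$ be the union of its seeds, and run the procedure in Figure 2. Each tuple inherits the value $\tau$ of its seed.

```
Regroup(v)
  pool ← ∅
  for w = 2^(-L), 2^(-L+1), ... as long as w < ‖v‖
    add to pool the tuples of S_v with τ = w
    while |pool| ≥ 4k·N(v, w)
      draw a fresh Tree(v, w)
      in each leaf, remove from pool as many groups of k tuples
        as possible, and make each group a class
  if some class was made, add the remaining pool to one of them
  else make the pool a class
```
**Figure 2. Regrouping the seeds assigned to a partial node**

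Every tuple of $S_v$ enters the pool, because $2^{-L}<\tau_F<\|[F]\|\le\|v\|$. If the loop makes no class, the final pool is all of $S_v$, which has at least $k$ tuples. So the output is always a k-anonymization.

### 4.1. Bounds on Quality

**Theorem 3** *For every table with $d\ge2$, every $2\le k\le n$ and every range-count workload, the algorithm runs in expected time polynomial in the input size, including $d$ and $k$. Its output satisfies*
$$\mathbb E\,U(V)\le O(d^2)\left(U^*+kB^{1-1/(d-1)}L^4\right),$$
*where the implied constant is absolute.*

**Proof** We take the three steps in turn.

*Step 1.* By (1), each class $E$ of an optimal anonymization has diameter at most $c([E])+2^{-L}$. Since $n2^{-L}\le k$, we get $\sum_F|F|\rho_F\le\gamma(U^*+k)$.

Give each tuple of a seed $F$ an *allowance* of $2d\tau_F\le144d^2\rho_F$. The allowances sum to at most
$$144\gamma d^2(U^*+k).\tag{3}$$
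Call $c([E])$ the *cost* of a tuple whose final class is $E$. By (1), the allowances cover the seeds that are not loose.

*Step 2.* Fix a loose seed $F$ and one of the trees. Every node containing $\Gamma_F$ has norm greater than $\tau_F$. So the deepest such node is internal, and its cutting plane separates $\Gamma_F$.

At each node containing $\Gamma_F$, forbid the full facets in the cutting direction whose planes separate $\Gamma_F$. By (∗), all of them cross any walk in $\Gamma_F$ between its two extreme points in that direction. By (2), their total weight is at most $\tau_F/(18d)$.

Lemma 2(a), with $s=\tau_F$, now shows that the deepest node containing $\Gamma_F$ is partial with probability at least $1/2$. So $F$ remains unassigned with probability at most $2^{-L}$. As $c\le1$, the unassigned loose seeds have expected total cost at most $n2^{-L}\le k$.

*Step 3.* Fix $v$, and let $H$ be a lattice hyperplane adjacent to its cutting plane. For each seed $F$ assigned to $v$, the connected set $\Gamma_F$ lies in $v$ and is separated by this plane, so it meets $H$. By (2), each tuple in the pool at level $w$ is joined to $H$ inside $v$ by a walk of weight at most $w/(18d)$.

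Lemma 5 therefore applies to every pass of the while loop. In particular, each pass makes a class with probability at least $1/4$. The expected number of passes over all $v$ is at most $4n$, which proves the bound on running time.

Call the class created or enlarged in the last two lines of Figure 2 the *closing class*. A tuple in any other class made at level $w$ has cost at most $2dw$. If its value $\tau$ equals $w$, its allowance pays. We charge the remaining tuples to levels as follows.

- A tuple outside the closing class that is grouped at a level $2w>\tau$ was still in the pool at the end of level $w$. There are fewer than $4kN(v,w)$ such tuples, and we charge them to $w$.
- The closing class is charged to the last level $w$. It has at most $5kN(v,w)$ tuples, each of cost at most $2d\|v\|\le4dw$.

Thus each level $w$ is charged for at most $5kN(v,w)$ tuples of $S_v$, each of cost at most $4dw$.

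Let $\bar A$ be the total area of the $L$ trees of Step 2. By Lemma 4, $\mathbb E\bar A\le LK$. Put $X=15\cdot3^{d-1}kK\bar A$. The sets $S_v$ are disjoint and the nodes $v$ are partial, so the total charge to level $w$ is at most
$$4dw\cdot\min\{n,\ X/w^{d-1}\}\le4d\,n^{1-\alpha}X^{\alpha}.$$
Here we used $\min\{a,b\}\le a^{1-\alpha}b^\alpha$. There are at most $L$ levels, so by Jensen's inequality the expected total charge is at most
$$12dL\,n^{1-\alpha}(15kLK^2)^\alpha=O\!\left(dL^{1+3\alpha}\right)kB^{1-\alpha}.\tag{4}$$
The constant is absolute because $(15\cdot36^dd^6)^{1/(d-1)}$ is bounded for $d\ge2$. Adding (3), (4) and the term $k$ from Step 2 proves the theorem. □

## 5. Strict Partitioning

The boxes produced above may overlap. Strict Mondrian instead makes recursive *allowable cuts*, which are axis-parallel cuts leaving at least $k$ tuples on each side. Such cuts achieve the same exponent with larger factors.

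Let $m$ be the largest multiplicity of a tuple. We use Theorem 2 of [9]: a set with no allowable cut has at most $2d(k-1)+m$ tuples.

**Theorem 4** *For every table and range-count workload, a randomized algorithm finds, in expected polynomial time, a strict k-anonymization by allowable cuts with*
$$\mathbb E\,U(V)\le O\big(d^2(dk+m)\big)\left(L\,U^*+kB^{1-1/(d-1)}L^2\right).$$
*Here $U^*$ is still the optimum over all k-anonymizations, strict or not.*

**Proof** Draw Tree$([T],2^{-L})$. Call a node *heavy* if it contains at least $k$ tuples. Let $h(p)$ be the norm of the deepest heavy node containing the tuple $p$.

*Construction.* Carry a set $S$ down the tree, starting with $T$ at the root.

- If the current cut leaves at least $k$ tuples of $S$ on both sides, split $S$ and continue in both children.
- If it does so on exactly one side, carry all of $S$ to the child on that side.
- If it does so on neither side, or the node is a leaf, stop. Divide $S$ by arbitrary allowable cuts until none remain.

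The carried set always includes every tuple in the current node.

Suppose $S$ stops at $u$. For $p\in S$, let $v_p$ be the deepest node on the path from the root to $u$ that contains $p$. By the rules above, no child of $v_p$ containing $p$ is heavy, so $h(p)\ge\|v_p\|$. A class $E\subseteq S$ lies inside the highest $v_p$ with $p\in E$. By (1), $c([E])\le2d\sum_{p\in E}h(p)$, and hence
$$U(V)\le2d\,\big(2d(k-1)+m\big)\sum_ph(p).\tag{5}$$

*Bounding the sum.* Tuples whose deepest heavy node is a leaf contribute at most $n2^{-L}\le k$.

For any other tuple $p$, let $u_p$ be the first node on its branch that is not heavy, and let $E^*$ be its class in an optimal anonymization. Some tuple of $E^*$ lies outside $u_p$, so some walk inside $[E^*]$ starts at $p$ and leaves $u_p$. Lemma 2(b) gives two cases.

In the first case, a proper ancestor $v$ of $u_p$ selected a facet crossing $[E^*]$, and $h(p)\le\|v\|$. A node $v$ selects such a facet with probability at most $3\|[E^*]\|/\|v\|$, and the branch has at most $2dL$ internal nodes. Summed over $p$, this case contributes at most $6dL\,U^*$ in expectation.

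In the second case, $u_p$ touches a partial node. Fix $s\in\{2^{-1},\dots,2^{-L}\}$, and consider the tuples in this case with $h(p)\in(s,2s]$. Their nodes $u_p$ form an antichain, which by (∗∗) has at most $2(3/s)^{d-1}A$ members. Each holds fewer than $k$ tuples, so these tuples contribute at most
$$2s\min\{n,\ 2k(3/s)^{d-1}A\}\le6n^{1-\alpha}(2kA)^\alpha.$$
By Lemma 4 and Jensen's inequality, the sum over $s$ has expectation $O(L^{1+\alpha})\,kB^{1-\alpha}$. Substituting these bounds into (5) completes the proof. □

For strict anonymizations, the exponent is optimal without any complexity assumption.

**Proposition 2** *Fix $d\ge2$ and $k\ge2$. There are arbitrarily large tables of distinct tuples, and workloads, for which $U^*=0$ but every strict k-anonymization has $U(V)=\Omega(n^{1-1/(d-1)})$.*

**Proof** Use the construction of Theorem 1 with $g=k+1$ and the edges $(2,j)$ and $(j,2)$ for $j\ne2$. The only star partition consists of the two stars centered at the vertices numbered 2, and their boxes intersect. So $U^*=0$, while a strict anonymization has a tuple with a straddling class in every block. Hence $U(V)\ge r^{d-2}/(g^2+d)$, where $n=2kr^{d-1}$. □

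## 6. Related Work

The recoding models, the uniform estimate and the workload problem come from [9]. The same authors later gave workload-aware heuristics [10]. Iwuchukwu and Naughton [7] used spatial indexes for anonymization, and Pervaiz et al. [13] gave a hardness result and heuristics for meeting per-query bounds. A similar objective drives the tree-shaped storage layouts of Yang et al. [16].

The metric of [10, 13] is *imprecision* $I$, the upper bound on a count minus the true count, which we weight as before. Our results carry over to it.

- Splitting a class never increases $I$, so some optimum has classes of size less than $2k$. A straddling class has a tuple outside the query, so $U^*\le(2k-1)I^*$. As $I\le U$, Theorem 3 holds for $I$ with an extra factor $2k$ on the optimum.
- Theorem 1 holds for $I$ unchanged, because its queries select no tuples.

Earlier approximation algorithms address costs that add up over attributes [1, 6] or come from a metric [2]. When each query constrains one attribute, no facet is partial, and our algorithm essentially reduces to that of [2]. The new content of Theorem 3 is its treatment of queries on several attributes.

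Several geometric ideas are borrowed. Cutting along input facets, and treating those that span a cell as free, goes back to the binary space partitions of Paterson and Yao [12]. Counting the cells that meet $(d-2)$-dimensional faces is central to the work of Overmars and Yap [11]. Lemma 2(a) is a standard kind of estimate for random dissections [3], and repeatedly extracting a cheap group by a packing argument follows Chazelle and Welzl [4]. We are not aware of earlier versions of the area bound, of its use to repair a metric clustering, or of the two thresholds.

## 7. Conclusion and Future Work

For range-count workloads with fixed $d\ge2$ and $k\ge3$, and assuming NP ≠ RP, we have identified the best additive exponent achievable in randomized polynomial time. It is $1-1/d$ for absolute estimation error and $1-1/(d-1)$ for uncertainty. The second is achieved together with a multiplicative factor that depends on neither $n$, $k$ nor the workload.

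Several questions remain. Our constants are large, and we have not evaluated the algorithm experimentally. We do not know whether the factor $d^2$, the logarithms, or the dependence on $k$ in Theorem 4 can be reduced. The reductions use the exact value of $k$, so they leave room for algorithms that compete only with the optimum for a larger $k$. Finally, our guarantees concern a weighted sum over the workload, and a version that meets a separate target for every query would be valuable.
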